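# MEINARDUS-TYPE EXAMPLES FOR THE CONJUGATE GRADIENT METHOD IN THE EUCLIDEAN NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meinardus' examples attain the Chebyshev bound for the conjugate gradient (CG) method in the energy norm, and R.-C. Li showed that each of them stays within a factor $\sqrt2$ of that bound until it terminates. We ask what takes their place when the residual $r_k$ or the error is measured in the Euclidean norm. We work in exact arithmetic, with $x_0=0$, over positive definite systems of any order whose condition number is at most $\kappa>1$. Put

$$\Delta=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \chi=\frac{\kappa+1}{2\sqrt\kappa}.$$

Three results are proved.

1. For any $m$ prescribed steps $k\ge1$, the smallest of the numbers $\Delta^k\|r_k\|_2/\|r_0\|_2$ has maximum exactly $\sqrt{(1+\chi)(1+\chi/m)}$. In particular, the worst relative residual at step $k$ is $(1+\chi)\Delta^{-k}$. All extremal systems are described.
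2. The worst case of $\min_{1\le k\le n}\|r_k\|_2/\|r_0\|_2$ is found in closed form, again with all extremal systems. This gives the exact worst-case number of iterations under the usual relative residual stopping test.
3. The relative Euclidean error never exceeds twice the classical energy norm bound, so the customary factor $\sqrt\kappa$ is not needed. The exact factor in the limit $k\to\infty$ is found for every $\kappa$.

*2020 Mathematics Subject Classification.* Primary 65F10.

*Key words and phrases.* Conjugate gradient method, Euclidean residual, stopping criterion, worst-case convergence, condition number.

## 1. Introduction

Let $A$ be Hermitian positive definite and $b\ne0$. Started from $x_0=0$ and run in exact arithmetic, the CG method for $Ax=b$ produces the iterates determined by

$$x_k\in\mathcal K_k\stackrel{\rm def}{=}\mathsf{span}\{b,Ab,\dots,A^{k-1}b\},\qquad r_k\stackrel{\rm def}{=}b-Ax_k\perp\mathcal K_k. \tag{1.1}$$

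Equivalently, the error $h_k=A^{-1}b-x_k$ has the least possible energy norm $\|h_k\|_A=\|r_k\|_{A^{-1}}$ [7]. If the spectral condition number satisfies $\kappa(A)\le\kappa$, then

$$\frac{\|h_k\|_A}{\|h_0\|_A}\le B_k\stackrel{\rm def}{=}\frac{2}{\Delta^k+\Delta^{-k}},\qquad \Delta=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}. \tag{1.2}$$

The sharpness of (1.2) is well understood. Meinardus [10] gave a system of order $k+1$ that attains it at step $k$, and Kaniel [8] showed that equality forces $r_{k+1}=0$. Li [9] proved that Meinardus' systems are essentially the only extremal ones. He also proved that (1.2) is *globally* sharp: the example of order $n+1$ is within a factor $\sqrt2$ of the bound for all $1\le k\le n$.

The energy norm of the error is not available during the iteration. Most codes stop when $\|r_k\|_2\le\varepsilon\|r_0\|_2$, and one often wants to know $\|h_k\|_2$. The textbook estimates for these quantities come from (1.2) by norm equivalence:

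$$\frac{\|r_k\|_2}{\|r_0\|_2}\le\sqrt\kappa\,B_k,\qquad \frac{\|h_k\|_2}{\|h_0\|_2}\le\sqrt\kappa\,B_k. \tag{1.3}$$

CG minimizes neither left-hand side, so the arguments of [9, 10] do not identify the worst systems. This suggests the following question.

(1.4) *What are the worst cases of CG in the Euclidean norm, which systems attain them, and can one system be nearly worst at all steps?*

The closest earlier results known to us compare CG with a method that is optimal in the Euclidean norm. The Kantorovich inequality improves $\sqrt\kappa$ in (1.3) to

$$\chi\stackrel{\rm def}{=}\frac{\kappa+1}{2\sqrt\kappa}.$$

Optimal constants in comparisons of this kind are studied by Chen and Persson [4]. Chen and Meurant [3] proved a sharp comparison with the minimal residual method, which gives

$$\min_{0\le k\le n}\|r_k\|_2\le\sqrt{n+1}\,B_n\|r_0\|_2. \tag{1.5}$$

A system that is extremal for such a comparison need not be extremal for the Chebyshev estimate, so these bounds leave (1.4) open. In the other direction, any positive residual norms can occur if the condition number is unrestricted [7, §18], [11].

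We answer (1.4) exactly for the residual. A factor of order $\sqrt\kappa$ can occur at any one step, but only a factor of order $\kappa^{1/4}$ can be sustained. Consequently no valid bound in terms of $k$ and $\kappa$ is globally sharp up to an absolute constant. The error behaves differently. For it, $\sqrt\kappa$ in (1.3) can be replaced by $2$, and the resulting bound is globally sharp within a factor $2\sqrt2$.

Section 2 introduces the examples and states the main results. The theorems on the residual are proved in Section 3, and the theorem on the error in Section 4. Section 5 contains concluding remarks.

**Notation.** The number $\kappa>1$ is fixed. A *system* means a Hermitian positive definite system $Ax=b\neq0$ of any order with $\kappa(A)\le\kappa$. Maxima and suprema without further indication run over all systems. After termination, $r_k=h_k=0$. The $j$th coordinate vector is $e_j$. We put

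$$\tau=\frac{\kappa+1}{\kappa-1},\qquad q=\Delta^{-1},\qquad \psi=\arccos\frac1\tau\in\Big(0,\frac\pi2\Big),$$

so that

$$\Delta=\tau+\tan\psi=\tan\Big(\frac\pi4+\frac\psi2\Big),\qquad q=\tau-\tan\psi=\tan\Big(\frac\pi4-\frac\psi2\Big), \tag{1.6}$$

$$\tau q=\frac{\chi}{\chi+1},\qquad \tau\Delta=\frac{\chi}{\chi-1},\qquad q^2=\frac{\chi-1}{\chi+1}. \tag{1.7}$$

## 2. The examples and main results

Call $t=(t_1,\dots,t_n)$ *admissible* if

$$\tau<t_j\le\Delta\quad(1\le j<n),\qquad t_n=\tau.$$

With the convention $1/t_0=0$, define

$$R_0=1,\qquad R_j=R_{j-1}\,\frac{1-\tau/t_{j-1}}{\tau t_j-1}\quad(1\le j\le n),\qquad R_{n+1}=0. \tag{2.1}$$

The numbers $R_0,\dots,R_n$ are positive. In $\mathbb R^{n+1}$ let $w_j=\sqrt{R_j}\,e_{j+1}-\sqrt{R_{j+1}}\,e_{j+2}$ for $0\le j\le n$, the second term being absent for $j=n$. Our examples are the tridiagonal systems

$$A_tx=e_1,\qquad A_t\stackrel{\rm def}{=}\frac{\kappa+1}{2}\sum_{j=0}^n\frac{w_jw_j^T}{w_j^Tw_j}. \tag{2.2}$$

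Lemma 3.1 will show that $A_t$ has extreme eigenvalues $1$ and $\kappa$, and that $\|r_k\|_2^2=R_k$ for (2.2).

We say that a system is *of type $t$* if

$$A=\alpha\,Q\,\mathsf{diag}(A_t,A')\,Q^*,\qquad b=\beta\,Qe_1,$$

where $\alpha,\beta>0$, $Q$ is unitary, and $A'$ is a Hermitian block, possibly absent, with spectrum in $[1,\kappa]$. All systems of type $t$ have the same relative residual norms.

The first theorem treats sharpness at one step and at many steps together.

**Theorem 2.1.** *Let $S$ be a set of $m\ge1$ positive integers. Then*

$$\max\ \min_{k\in S}\ \Delta^k\,\frac{\|r_k\|_2}{\|r_0\|_2}=\sqrt{(1+\chi)\Big(1+\frac\chi m\Big)}. \tag{2.3}$$

*Let $n=\max S$, and let $n_j$ be the number of elements of $S$ greater than $j$. The maximum is attained precisely by the systems of type $t$, where*

$$t_j=\Delta\,\frac{\chi+n_j}{\chi+n_{j-1}},\qquad 1\le j\le n. \tag{2.4}$$

*Remark 2.1.*

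(1) For $S=\{k\}$ we obtain the bound

$$\frac{\|r_k\|_2}{\|r_0\|_2}\le(1+\chi)\Delta^{-k}=\frac{\kappa-1}{2\sqrt\kappa}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{k-1}, \tag{2.5}$$

which is attained for every $k\ge1$. As in Kaniel's theorem, equality forces $r_{k+1}=0$. The bound equals $\chi B_k(1+q^{2k})/(1+q^2)$, so it is strictly below $\chi B_k$ for $k\ge2$.

(2) Take $S=\{1,\dots,n\}$. The least factor within which a single system can follow (2.5) at all these steps is exactly

$$\sqrt{\frac{1+\chi}{1+\chi/n}}.$$

As $n\to\infty$ this tends to $\sqrt{1+\chi}$, which is asymptotic to $\kappa^{1/4}/\sqrt2$ for large $\kappa$. Thus Li's absolute constant $\sqrt2$ has no counterpart for the Euclidean residual.

(3) The value (2.3) depends on the number of steps in $S$ and not on their positions.

(4) For $\kappa=9$ and $S=\{2\}$ we have $t=(2,5/4)$ and $(R_0,R_1,R_2)=(1,2/3,4/9)$. The matrix $A_t$ has eigenvalues $1,5,9$, and $\|r_2\|_2=2/3$.

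A stopping test reacts to the smallest residual seen so far. The next theorem gives the worst case of that quantity.

**Theorem 2.2.** *Let $n\ge1$, $L_\kappa=\big\lfloor \frac{\pi}{4\psi}+\frac12\big\rfloor$, and $L=\min\{n,L_\kappa\}$. Then*

$$\max\ \min_{1\le k\le n}\frac{\|r_k\|_2}{\|r_0\|_2}=\Delta^{L-n}\sqrt{\cot\psi\,\cot L\psi}. \tag{2.6}$$

*The maximum is attained precisely by the systems of type $t$, where*

$$t_j=\begin{cases}\Delta,&1\le j\le n-L,\\[4pt] \dfrac{\cos\,(n-j)\psi}{\cos\,(n-j+1)\psi},&n-L<j\le n.\end{cases} \tag{2.7}$$

*Remark 2.2.*

(1) Let $0<\varepsilon<1$. The largest number of steps that CG can take to reach $\|r_k\|_2\le\varepsilon\|r_0\|_2$ is the least $n$ for which the right-hand side of (2.6) is at most $\varepsilon$. If $\varepsilon^2<\cot\psi\cot L_\kappa\psi$, this number is

$$L_\kappa+\left\lceil\frac{\ln\left(\varepsilon^{-2}\cot\psi\,\cot L_\kappa\psi\right)}{2\ln\Delta}\right\rceil. \tag{2.8}$$

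(2) As $\kappa\to\infty$, both $\psi$ and $\ln\Delta$ equal $2\kappa^{-1/2}+O(\kappa^{-3/2})$, and $L_\kappa\psi=\pi/4+O(\psi)$. Hence, uniformly in $\varepsilon$, the count is

$$\frac{\ln\frac1\varepsilon+\frac14\ln\kappa+\frac\pi4-\frac12\ln2}{\ln\Delta}+O(1).$$

(3) For $\kappa=10^4$ and $\varepsilon=10^{-6}$, the bound (1.3) guarantees termination within 956 steps, its Kantorovich refinement within 922, and (1.5) within 896. The exact worst case is 828.

For the error, define

$$\gamma=\frac{\kappa+1-\sqrt{\kappa^2-\kappa+1}}2,\qquad \Gamma_\kappa=\frac{4\kappa}{(\sqrt\kappa+1)\sqrt{\gamma\,(9\kappa-4\gamma^2)}}. \tag{2.9}$$

**Theorem 2.3.** *For every system and every $k\ge1$,*

$$\frac{\|h_k\|_2}{\|h_0\|_2}\le 2B_k. \tag{2.10}$$

*Moreover, for fixed $\kappa$,*

$$\lim_{k\to\infty}\ \frac1{B_k}\,\sup\frac{\|h_k\|_2}{\|h_0\|_2}=\Gamma_\kappa. \tag{2.11}$$

*Here $\Gamma_\kappa<8/\sqrt{27}=1.5396\ldots$, and $\Gamma_\kappa\to8/\sqrt{27}$ as $\kappa\to\infty$.*

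*Remark 2.3.* The bound (2.10) is globally sharp. Let $\Lambda=\mathsf{diag}(\lambda_0,\dots,\lambda_n)$ with $\lambda_j=\frac{\kappa+1}2+\frac{\kappa-1}2\cos\frac{j\pi}n$. Let $g$ have entries $\sqrt{1/\lambda_j}$ for $j\in\{0,n\}$ and $\sqrt{2/\lambda_j}$ otherwise. Li [9, Theorems 2.1 and 3.1] proved that $\|p(\Lambda)g\|_2>B_k\|g\|_2/\sqrt2$ whenever $1\le k\le n$, $\deg p\le k$, and $p(0)=1$. For the system $\Lambda x=\Lambda g$, the error $h_k$ has the form $p(\Lambda)g$. This one system is therefore within a factor $2\sqrt2$ of (2.10) for all $1\le k\le n$.

## 3. Proofs of Theorems 2.1 and 2.2

Fix an admissible $t$, and put $v_0=1$, $v_j=t_1\cdots t_j$ for $1\le j\le n$, and $v_{-1}=v_{n+1}=0$. Given $R_0=1$ and $R_{n+1}=0$, the recurrence (2.1) is equivalent to

$$\tau\,(v_{j-1}R_j+v_{j+1}R_{j+1})=v_j\,(R_j+R_{j+1}),\qquad 0\le j\le n. \tag{3.1}$$

The equation for $j=n$ holds because $t_n=\tau$. For $1\le j\le n$ define

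$$c_j\stackrel{\rm def}{=}2\tau v_{j-1}v_j-v_{j-1}^2-v_j^2=v_{j-1}^2(\Delta-t_j)(t_j-q). \tag{3.2}$$

Then $c_j\ge0$, with equality exactly when $t_j=\Delta$. Multiplying (3.1) by $v_j$ and summing over $j$ gives

$$\sum_{j=1}^nc_jR_j=1. \tag{3.3}$$

The construction of a tridiagonal system with prescribed CG coefficients goes back to Hestenes and Stiefel [7, §18]. The point of our choice is that it also fixes the extreme eigenvalues.

**Lemma 3.1.** *The smallest and largest eigenvalues of $A_t$ are $1$ and $\kappa$. The CG residuals for* (2.2) *are $r_k=\sqrt{R_k}\,e_{k+1}$ for $0\le k\le n$, and $r_{n+1}=0$.*

*Proof.* The matrix $W=(w_0,\dots,w_n)$ is lower bidiagonal and nonsingular, and

$$A_t=W\Omega^{-1}W^T,\qquad \Omega=\frac2{\kappa+1}\,\mathsf{diag}(R_0+R_1,\dots,R_n+R_{n+1}).$$

So $A_t$ is similar to $\Omega^{-1}W^TW=\frac{\kappa+1}2(I-\Pi)$. With indices starting at $0$, the only nonzero entries of $\Pi$ are

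$$\Pi_{j,j-1}=\frac{R_j}{R_j+R_{j+1}},\qquad \Pi_{j,j+1}=\frac{R_{j+1}}{R_j+R_{j+1}}.$$

By (3.1), the positive vector $(v_0,\dots,v_n)^T$ is an eigenvector of the nonnegative matrix $\Pi$ with eigenvalue $1/\tau$. Hence $\Pi$ has spectral radius $1/\tau$. Alternating the signs of this vector gives an eigenvector with eigenvalue $-1/\tau$. The extreme eigenvalues of $A_t$ are thus $\frac{\kappa+1}2(1\mp1/\tau)$, that is, $1$ and $\kappa$.

Since $A_t$ is tridiagonal with nonzero subdiagonal, $\mathcal K_k=\mathsf{span}\{e_1,\dots,e_k\}$ for $k\le n+1$. Let $s_i=A_t^{-1}w_i$. The matrix $W^TA_t^{-1}W=\Omega$ is diagonal, so $s_i$ is orthogonal to $w_{i+1},\dots,w_n$. These vectors have the same span as $e_{i+2},\dots,e_{n+1}$, and therefore $s_i\in\mathcal K_{i+1}$. Thus $s_0+\dots+s_{k-1}$ lies in $\mathcal K_k$, and its residual is

$$e_1-(w_0+\dots+w_{k-1})=\sqrt{R_k}\,e_{k+1}\perp\mathcal K_k.$$

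By (1.1) it is the $k$th CG iterate. For $k=n+1$ the residual is zero. □

The next lemma is the main step. Its proof compares a vector with the one obtained by alternating the signs of its coordinates. Forsythe and Straus [6] used this device in their work on optimal diagonal scaling.

**Lemma 3.2.** *Every system satisfies*

$$\sum_{j=1}^nc_j\|r_j\|_2^2\le\|r_0\|_2^2. \tag{3.4}$$

*Equality holds if and only if the system is of type $t$.*

*Proof.* Scale $A$ and $b$ so that the spectrum of $A$ lies in $[1,\kappa]$ and $\|r_0\|_2=1$. Put $s_j=x_{j+1}-x_j$ for $0\le j<n$ and $s_n=h_n$. Then

$$As_j=r_j-r_{j+1}\quad(j<n),\qquad As_n=r_n.$$

By (1.1), the residuals are mutually orthogonal. Also $As_j\perp\mathcal K_j$, while $s_i\in\mathcal K_j$ for $i<j$. So $s_0,\dots,s_n$ are mutually $A$-orthogonal. Both facts remain true if CG terminates before step $n$.

Consider

$$y=\sum_{j=0}^nv_js_j,\qquad \tilde y=\sum_{j=0}^n(-1)^jv_js_j.$$

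They satisfy $y^*Ay=\tilde y^*A\tilde y$, and

$$Ay=\sum_{j=0}^n(v_j-v_{j-1})\,r_j,\qquad A\tilde y=\sum_{j=0}^n(-1)^j(v_j+v_{j-1})\,r_j. \tag{3.5}$$

The matrices $A^2-A$ and $\kappa A-A^2$ are positive semidefinite, so

$$\|A\tilde y\|_2^2\le\kappa\,\tilde y^*A\tilde y=\kappa\,y^*Ay\le\kappa\,\|Ay\|_2^2. \tag{3.6}$$

Insert (3.5) and use

$$(v_j+v_{j-1})^2-\kappa(v_j-v_{j-1})^2=\begin{cases}-(\kappa-1),&j=0,\\ (\kappa-1)\,c_j,&1\le j\le n.\end{cases}$$

This gives (3.4). By Lemma 3.1 and (3.3), equality holds for systems of type $t$.

Conversely, suppose that equality holds. Then both inequalities in (3.6) are equalities, so

$$Ay=y,\qquad A\tilde y=\kappa\tilde y. \tag{3.7}$$

By (3.5), $y=Ay\in\mathcal K_{n+1}$. Since $v_n\ne0$, it follows that $h_n\in\mathcal K_{n+1}$. Hence $A^{-1}b\in\mathcal K_{n+1}$ and $r_{n+1}=0$. In particular, $As_j=r_j-r_{j+1}$ now holds for $j=n$ too.

Write $\rho_j=\|r_j\|_2^2$ and $d_j=s_j^*As_j$. Taking inner products of (3.7) with $As_j$ gives, for $0\le j\le n$,

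$$\begin{aligned}(v_j-v_{j-1})\rho_j+(v_j-v_{j+1})\rho_{j+1}&=v_jd_j,\\ (v_j+v_{j-1})\rho_j+(v_j+v_{j+1})\rho_{j+1}&=\kappa\,v_jd_j.\end{aligned}$$

The sum of these equations yields $d_j=2(\rho_j+\rho_{j+1})/(\kappa+1)$. Their difference then shows that the $\rho_j$ satisfy (3.1). Therefore $\rho_j=R_j$ for all $j$, and every $d_j$ is positive.

It follows that $s_0,\dots,s_n$ is a basis of $\mathcal K_{n+1}$, and that this space is invariant under $A$. On it,

$$A=\sum_{j=0}^n\frac{(r_j-r_{j+1})(r_j-r_{j+1})^*}{d_j},$$

as one checks by applying both sides to each $s_i$. In the orthonormal basis $r_j/\sqrt{R_j}$ the right-hand side is $A_t$, and $b$ is the first basis vector. The orthogonal complement of $\mathcal K_{n+1}$ is also invariant and supplies the block $A'$. □

**Lemma 3.3.** *Suppose that a system satisfies $\|r_j\|_2^2\ge R_j\|r_0\|_2^2$ for every $j\in\{1,\dots,n\}$ with $t_j<\Delta$. Then it is of type $t$.*

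*Proof.* By (3.2) and (3.3), $\sum_j c_j\|r_j\|_2^2\ge\sum_j c_jR_j\|r_0\|_2^2=\|r_0\|_2^2$. So equality holds in (3.4). □

*Proof of Theorem 2.1.* Put $u_j=\chi+n_j$ and $\delta_j=n_{j-1}-n_j$. Thus $\delta_j=1$ for $j\in S$ and $\delta_j=0$ otherwise. In (2.4), $t_j<\Delta$ exactly when $j\in S$. By (1.7), $t_n=\Delta\chi/(\chi+1)=\tau$. For $j<n$ we have $n_j\ge1$ and hence $t_j>\tau$. So $t$ is admissible.

Using (1.7) again,

$$1-\frac\tau{t_j}=\frac{u_j-\chi\delta_j}{(\chi+1)\,u_j},\qquad \tau t_{j+1}-1=\frac{u_j-\chi\delta_{j+1}}{(\chi-1)\,u_j}.$$

Hence (2.1) becomes

$$\Delta^2R_1=\frac{(\chi+1)\,u_0}{u_0-\chi\delta_1},\qquad \Delta^2\,\frac{R_{j+1}}{R_j}=\frac{u_j-\chi\delta_j}{u_j-\chi\delta_{j+1}}\quad(1\le j<n). \tag{3.8}$$

Let $C=(1+\chi)(1+\chi/m)=(\chi+1)u_0/n_0$. We claim that

$$\Delta^{2j}R_j=\frac{C\,n_{j-1}}{u_{j-1}-\chi\delta_j},\qquad 1\le j\le n. \tag{3.9}$$

For $j=1$ this is the first formula in (3.8). For $j<n$, the right-hand side of (3.9) also equals $Cn_j/(u_j-\chi\delta_j)$. Indeed, both expressions are $C$ if $\delta_j=1$, and they are identical if $\delta_j=0$. The second formula in (3.8) now gives the induction step.

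By (3.9), $\Delta^{2k}R_k=C$ for all $k\in S$. So the minimum in (2.3) equals $\sqrt C$ for systems of type $t$. By Lemma 3.3, any system for which it is at least $\sqrt C$ is of type $t$. □

*Proof of Theorem 2.2.* Since $\psi<\pi/2$, we have $L_\kappa\ge1$. The definition of $L_\kappa$ gives

$$\frac\pi4-\frac\psi2<L_\kappa\psi\le\frac\pi4+\frac\psi2<\frac\pi2,$$

and so, by (1.6),

$$q<\tan L_\kappa\psi\le\Delta. \tag{3.10}$$

For $j>n-L$ write $l=n-j+1$, so that $1\le l\le L$. Then $t_j=\cos\psi+\sin\psi\tan l\psi$. This expression increases with $l$ and equals $\tau$ for $l=1$. By (3.10) it is at most $\cos\psi+\Delta\sin\psi=\Delta$. So $t$ is admissible.

The addition formulas and (1.6) give

$$\begin{aligned}\tau t_j-1&=\tan\psi\,\tan l\psi,&\qquad 1-\tau/t_j&=\tan\psi\,\tan\,(l-1)\psi&&(j>n-L),\\ \tau t_j-1&=\Delta\tan\psi,& 1-\tau/t_j&=q\tan\psi&&(1\le j\le n-L).\end{aligned}$$

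Substitution into (2.1) yields

$$R_j=\begin{cases}q^{2j-1}\cot\psi,&1\le j\le n-L,\\[2pt] C\stackrel{\rm def}{=}q^{2(n-L)}\cot\psi\,\cot L\psi,&n-L<j\le n.\end{cases}$$

If the first range is nonempty, then $L=L_\kappa$, and (3.10) shows that $R_j\ge R_{n-L}>C$ in that range. Thus the minimum in (2.6) equals $\sqrt C$ for systems of type $t$.

Every $j$ with $t_j<\Delta$ lies in the second range, where $R_j=C$. By Lemma 3.3, any system for which the minimum is at least $\sqrt C$ is of type $t$. □

## 4. Proof of Theorem 2.3

We scale $A$ so that its spectrum lies in $[1,\kappa]$. For a positive continuous function $\phi$ on this interval, let

$$E_k(\phi)=\min_p\ \max_{1\le\lambda\le\kappa}\frac{|p(\lambda)|}{\phi(\lambda)},$$

where $p$ runs over real polynomials of degree at most $k$ with $p(0)=1$. Weighted problems of this kind are a familiar tool for sublinear CG estimates; see, e.g., [1]. We shall use the weight

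$$\varphi(\lambda)\stackrel{\rm def}{=}\frac{2\sqrt{\gamma(\lambda-\gamma)}}{\lambda},$$

with $\gamma$ as in (2.9). This $\gamma$ is the smaller root of

$$(1-\gamma)(\kappa-\gamma)=\frac\kappa4,\qquad\text{equivalently}\qquad(\kappa+1)\gamma=\gamma^2+\frac{3\kappa}4. \tag{4.1}$$

It lies in $(0,1)$, and the two forms of (4.1) give

$$\frac{3\kappa}{4(\kappa+1)}<\gamma<\frac34. \tag{4.2}$$

Hence $\Gamma_\kappa\to8/\sqrt{27}$ as $\kappa\to\infty$, and

$$\Gamma_\kappa^2<\frac{64}{27}\cdot\frac{\kappa(\kappa+1)}{(\sqrt\kappa+1)^2(\kappa-\frac14)}<\frac{64}{27}.$$

The last inequality holds because the denominator exceeds the numerator by $2\kappa^{3/2}-(\sqrt\kappa+1)^2/4>0$. This proves the final sentence of the theorem.

**Lemma 4.1.** *Every system satisfies $\|h_k\|_2\le E_k(\varphi)\,\|h_0\|_2$.*

*Proof.* Assume $h_k\ne0$. Let $p$ attain $E=E_k(\varphi)$, and put $a=\|h_k\|_A^2$. Since $h_k-p(A)h_0\in\mathcal K_k$ and $Ah_k\perp\mathcal K_k$,

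$$a=(Ah_k)^*p(A)h_0\le\|p(A)Ah_k\|_2\,\|h_0\|_2.$$

On $[1,\kappa]$ we have $\lambda^2p(\lambda)^2\le4E^2\gamma(\lambda-\gamma)$. Therefore

$$\|p(A)Ah_k\|_2^2\le4E^2\gamma\left(a-\gamma\|h_k\|_2^2\right)\le\frac{E^2a^2}{\|h_k\|_2^2},$$

where the last step is $(a-2\gamma\|h_k\|_2^2)^2\ge0$. The two displays give the assertion. □

We need a standard consequence of Lagrange interpolation. For nodes $\lambda_0<\dots<\lambda_k$ in $[1,\kappa]$, put $\ell_j=\prod_{i\ne j}\lambda_i/(\lambda_i-\lambda_j)$. These numbers alternate in sign, and $p(0)=\sum_j\ell_jp(\lambda_j)$ when $\deg p\le k$. Thus

$$E_k(\phi)\sum_{j=0}^k|\ell_j|\,\phi(\lambda_j)\ge1. \tag{4.3}$$

If $p(0)=1$ and $p/\phi$ attains its maximum modulus with alternating signs at the nodes, then $p$ is optimal and (4.3) is an equality. By Chebyshev's alternation theorem, such nodes exist for the optimal $p$.

Next introduce the substitution

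$$\lambda(z)=\frac{\kappa+1}2-\frac{\kappa-1}4\Big(z+\frac1z\Big)=\frac{\kappa-1}{4q}\,(1-qz)\Big(1-\frac qz\Big). \tag{4.4}$$

It maps the unit circle onto $[1,\kappa]$, and $\lambda(q)=0$. A Laurent polynomial in $z^{-k},\dots,z^k$ that is invariant under $z\mapsto1/z$ is a polynomial in $\lambda$ of degree at most $k$. Define the probability measure $\omega$ on $[1,\kappa]$ by

$$\int f\,d\omega=\frac1{2\pi}\int_0^{2\pi}f\big(\lambda(e^{i\vartheta})\big)\,\frac{1-q^2}{|1-qe^{i\vartheta}|^2}\,d\vartheta.$$

The following lemma is Bernstein's asymptotic formula [2], with the normalization moved to the point $0$. See [5] for weighted residual polynomials on general real sets. We include the short proof.

**Lemma 4.2.** *For every positive continuous $\phi$,*

$$\lim_{k\to\infty}\frac{E_k(\phi)}{B_k}=\exp\Big(-\int\ln\phi\,d\omega\Big).$$

*Proof.* Suppose first that $\phi(\lambda(z))=|F(z)|$ on $|z|=1$, where $F$ is a real polynomial with $F(0)>0$ and no zeros in $|z|\le1$. For $k\ge\deg F$ put

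$$P(\lambda(z))=\tfrac12\left[z^{-k}F(z)+z^kF(1/z)\right].$$

At $z=e^{i\vartheta}$ we have $P/\phi=\cos(k\vartheta-\arg F(z))$. The argument of the cosine runs from $0$ to $k\pi$ as $\vartheta$ runs from $0$ to $\pi$. So $P/\phi$ alternates between $\pm1$ at $k+1$ points, and

$$\frac1{E_k(\phi)}=|P(0)|=\tfrac12\left|\Delta^kF(q)+q^kF(1/q)\right|.$$

Since $\ln F(q)=\int\ln\phi\,d\omega$ by Poisson's formula, the lemma holds for this $\phi$.

By the Weierstrass and Fejér–Riesz theorems, such weights approximate any positive continuous weight uniformly. Both $E_k(\phi)$ and the asserted limit are decreasing in $\phi$ and homogeneous of degree $-1$, so the general case follows. □

To apply this to $\varphi$, let

$$\sigma=\frac{\sqrt{\kappa-\gamma}-\sqrt{1-\gamma}}{\sqrt{\kappa-\gamma}+\sqrt{1-\gamma}}\in(q,1).$$

From (4.4) and (4.1),

$$\lambda(z)-\gamma=\frac{\kappa-1}{4\sigma}(1-\sigma z)\Big(1-\frac\sigma z\Big),\qquad \frac{1-q^2}{q}=2\,\frac{1-\sigma^2}{\sigma}=\frac{4\sqrt\kappa}{\kappa-1}. \tag{4.5}$$

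Hence $\varphi(\lambda(z))=K|D(z)|$ on the unit circle, where

$$D(z)=\frac{1-\sigma z}{(1-qz)^2},\qquad K=\frac{4\sqrt\gamma\,\big(\sqrt{\kappa-\gamma}+\sqrt{1-\gamma}\big)}{(\sqrt\kappa+1)^2}.$$

Inserting the values of $q$ and $\sigma$ gives

$$KD(q)=\frac{\sqrt\gamma\,(\sqrt\kappa+1)}{2\kappa}\left[\sqrt{\kappa-\gamma}+\sqrt{\kappa(1-\gamma)}\right]=\frac1{\Gamma_\kappa}, \tag{4.6}$$

because, by (4.1), the square of the bracket is $3\kappa-(\kappa+1)\gamma=9\kappa/4-\gamma^2$. The function $D$ has no zeros or poles in $|z|\le1$. So Poisson's formula and Lemma 4.2 yield

$$E_k(\varphi)/B_k\to\Gamma_\kappa\qquad(k\to\infty). \tag{4.7}$$

*Proof of* (2.11). The upper estimate follows from Lemma 4.1 and (4.7). For the lower estimate, write $E=E_k(\varphi)$ and choose nodes $\lambda_0,\dots,\lambda_k$ for which (4.3) is an equality with $\phi=\varphi$. The positive numbers $\pi_j=E\,|\ell_j|\,\varphi(\lambda_j)$ then sum to $1$. Put

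$$f(\lambda)=\frac{\lambda}{\lambda-\gamma},\qquad \mu_k=\sum_{j=0}^k\pi_jf(\lambda_j).$$

We first show that $\mu_k\to2$. For small real $\delta$, apply (4.3) to the weight $(1+\delta f)\varphi$ at the same nodes. With Lemma 4.2 this gives

$$1+\delta\mu_k\ge\frac{E_k(\varphi)}{E_k((1+\delta f)\varphi)}\ \xrightarrow[k\to\infty]{}\ \exp\int\ln(1+\delta f)\,d\omega=1+\delta\int f\,d\omega+O(\delta^2).$$

Letting $\delta\to0$ from both sides shows that $\mu_k\to\int f\,d\omega$. By (4.4) and (4.5),

$$\int f\,d\omega=\frac\sigma q\cdot\frac{1-q^2}{1-\sigma^2}=2.$$

Now take $A=\mathsf{diag}(\lambda_0,\dots,\lambda_k)$, and choose $b$ so that $h_0=A^{-1}b$ has entries $\sqrt{\pi_j}$. Then $\|h_0\|_2=1$. The entries of $h_k$ are $p_j\sqrt{\pi_j}$, where the $p_j$ minimize $\sum_j\lambda_j\pi_jp_j^2$ subject to $\sum_j\ell_jp_j=1$. Using

$$\ell_j^2=\frac{\pi_j^2\lambda_j^2}{4\gamma E^2(\lambda_j-\gamma)},$$

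we find

$$p_j=\frac{\ell_j}{Z\lambda_j\pi_j},\qquad Z=\sum_j\frac{\ell_j^2}{\lambda_j\pi_j}=\frac{\mu_k}{4\gamma E^2}.$$

Since $1/(\lambda-\gamma)=(f(\lambda)-1)/\gamma$, it follows that

$$\|h_k\|_2^2=\frac1{4\gamma E^2Z^2}\sum_j\frac{\pi_j}{\lambda_j-\gamma}=\frac{4(\mu_k-1)}{\mu_k^2}\,E^2.$$

The factor in front of $E^2$ tends to $1$. Together with (4.7), this proves (2.11). □

*Proof of* (2.10). The Euclidean norm of the CG error is nonincreasing [7, Theorem 6:3], so (2.10) holds when $B_k\ge1/2$. Assume $B_k<1/2$ and put $\theta=\ln\Delta$. Then $\cosh k\theta>2$, so $k\theta>1.3$. We shall bound $E_k(\varphi)$ by truncating the Taylor series of $D$.

Write $\sigma=q(1+\eta)$ with $\eta>0$. The second relation in (4.5) becomes

$$q^2=\frac{1-\eta}{(1+\eta)(1+2\eta)}. \tag{4.8}$$

Thus $\eta<1$. Using $\ln(1+2\eta)\ge2\eta/(1+\eta)$, we get

$$\theta=\frac12\ln\frac{1+\eta}{1-\eta}+\frac12\ln(1+2\eta)\ \ge\ \eta\,\frac{2+\eta}{1+\eta}\ \ge\ \frac32\,\eta. \tag{4.9}$$

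We have $D(z)=\sum_{j\ge0}(1-j\eta)(qz)^j$. Let $M=2k+1$, and let $D_M$ be the sum of the first $M$ terms. Summing the tail gives

$$D_M(z)=D(z)\left[1-(qz)^M\big(1-M\eta\,\zeta(z)\big)\right],\qquad \zeta(z)=\frac{1-qz}{1-\sigma z}. \tag{4.10}$$

Define the real polynomial $P$, of degree at most $k$, by

$$P(\lambda(z))=\frac K2\left[z^{-k}D_M(z)+z^kD_M(1/z)\right].$$

We first bound $P$ on $[1,\kappa]$. The map $\zeta$ takes the closed unit disc onto the disc with diameter $[\zeta(-1),\zeta(1)]\subset(0,\infty)$. By (4.5) and (4.9),

$$\eta\,\zeta(1)=\frac{2\eta}{1+\eta}\cdot\frac{1+\sigma}{1+q}\le\eta\,\frac{2+\eta}{1+\eta}\le\theta.$$

So $M\eta\zeta(z)$ lies in the disc with diameter $[0,Y]$, where $Y=M\theta>2.6$. Hence $|1-M\eta\zeta(z)|\le Y-1$ for $|z|\le1$, and (4.10) gives

$$|P(\lambda)|\le\left[1+(Y-1)e^{-Y}\right]\varphi(\lambda),\qquad 1\le\lambda\le\kappa. \tag{4.11}$$

Next we bound $P(0)$ from below. By (4.10), $D_M(q)\ge(1-q^{2M})D(q)$. Direct summation gives $D_M(1/q)=M(1-X)$, where $X=k\eta$. With (4.6),

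$$P(0)\ge\frac{\Delta^k}{2\Gamma_\kappa}\left(1-q^{2M}-\xi\right),\qquad \xi=\frac{q^{2k}M\max\{X-1,0\}}{D(q)}. \tag{4.12}$$

If $X\le1$, then $\xi=0$. Suppose $X>1$. By (4.8),

$$\frac1{D(q)}=\frac{4\eta\,(2+\eta)^2}{3(1+\eta)^2(1+2\eta)}\le\frac{16\,\eta}{3(1+2\eta)}.$$

Also $M\eta=2X+\eta\le2X(1+2\eta)$, and $q^{2k}\le e^{-3X}$ by (4.9). Since $X\le e^{X-1}$ and $(X-1)e^{-2(X-1)}\le1/(2e)$,

$$\xi\le\frac{32}3X(X-1)e^{-3X}\le\frac{16}3e^{-4}<0.098.$$

In both cases $P(0)>0$. Using $P/P(0)$ as a trial polynomial, we obtain from (4.11) and (4.12)

$$\frac{E_k(\varphi)}{B_k}\le\Gamma_\kappa\,\frac{(1+q^{2k})\left[1+(Y-1)e^{-Y}\right]}{1-q^{2M}-\xi}. \tag{4.13}$$

Recall that $\Gamma_\kappa<1.54$, and note that $(Y-1)e^{-Y}$ decreases for $Y\ge2$. If $X\le1$, then $Y>2k\theta>2.6$, and the right-hand side of (4.13) is less than

$$1.54\cdot\frac{1.075\cdot1.12}{0.994}<1.87.$$

If $X>1$, then $Y>2k\theta>3$ by (4.9), and it is less than

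$$1.54\cdot\frac{1.05\cdot1.1}{0.899}<1.98.$$

Lemma 4.1 now gives (2.10). □

## 5. Concluding remarks

The systems (2.2) play for the Euclidean residual the role that Meinardus' examples play for the energy norm. Up to scaling, unitary similarity, and a block that CG never sees, they are the only worst systems at a single step, at a prescribed set of steps in the sense of (2.3), and for the smallest residual in the first $n$ steps. These results rest on

1. the linear inequality (3.4) for the squared residual norms, which uses only the two orthogonality properties of CG, and
2. a positive eigenvector, which certifies the condition number of the system attaining that inequality.

The two estimates in (1.3) look alike, but the quantities they bound behave differently. For large $\kappa$, the sharp multiplier of $\Delta^{-k}$ is about $\sqrt\kappa/2$ for a single residual. It is about $e^{\pi/4}\kappa^{1/4}/\sqrt2$ for the smallest residual up to a step $k\ge L_\kappa$. For the error it is at most $4$.

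Our answer for the error is less complete than for the residual. We have not found its exact worst case at a finite step $k$. Theorem 2.3 places the best absolute constant in (2.10) between $8/\sqrt{27}$ and $2$, and its value remains to be determined.
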